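\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{The Limits of Pairwise Merging in Learning Unions of $k$-Testable Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Linard, de la Higuera and Vaandrager learn unions of $k$-testable languages in the strict sense ($k$-TSS) by clustering. Each example starts with its own smallest $k$-TSS language. Two languages may be merged if their union is again $k$-TSS, and the closest such pair goes first. We study how many clusters remain.

Suppose that the languages of $m\ge2$ examples together form a single $k$-TSS language. We prove that every merge order leaves at most $2m/3$ clusters, and that the closest-first order can leave $(2/3-o(1))m$ clusters, however ties are broken. The lower bound holds for $k=2$ with a growing alphabet, and for a binary alphabet with growing $k$.

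Suppose next that the languages of the examples form a union of $\ell$ $k$-TSS languages, with $\ell$ fixed, and that the test vector of the sample has size $N$. We compute in polynomial time an order that leaves $O(N^{\ell-1})$ clusters, and show that in the worst case every order leaves $\Omega(N^{\ell-1})$. Finally, for $\ell\ge3$, the largest such sample that admits no merge has between $(\ell-1)!$ and $2\cdot\ell!$ strings.
\keywords{grammatical inference \and $k$-testable languages \and hierarchical clustering \and lower bounds}
\end{abstract}

\section{Introduction}

A learner that receives positive examples should find the right language, and should also describe it concisely. For $k$-testable languages in the strict sense ($k$-TSS) \cite{MP}, both goals are met by collecting the prefixes, suffixes and segments that occur in the examples \cite{GV}.

Linard, de la Higuera and Vaandrager \cite{LHV} extended this approach to unions. They assign to each example the smallest $k$-TSS language containing it. We say that the sample \emph{generates} the union of these languages. They show that every union of $k$-TSS languages is generated after finitely many of its strings have been enumerated. To shorten the description, their algorithm repeatedly merges the two closest languages whose union is $k$-TSS. They give no bound on the number of languages that remain.

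The process can stop too early. Take the $2$-TSS language $\{a,b\}c\{d,e\}f\{g,h\}$ and identify its eight strings with $\{0,1\}^3$. With unlucky tie-breaking, the algorithm reaches the clusters
\[
\{000\},\quad\{111\},\quad\{001,101\},\quad\{100,110\},\quad\{010,011\},
\]
no two of which can be merged. In this paper we ask how large this loss can be, and how much of it a better merge order can avoid.

Our first contribution is the asymptotically exact worst case for samples of $m\ge2$ strings that generate \emph{one} $k$-TSS language. Every merge order leaves at most $2m/3$ clusters (Theorem~\ref{th:upper}). The closest-first order can leave $(2/3-o(1))m$ clusters under every tie-breaking rule (Theorem~\ref{th:lower}). So, in the worst case, the metric of \cite{LHV} does asymptotically no better than an adversary who chooses the merges. Over two letters, the output can be doubly exponential in $k$. Even when the sample is an entire finite $2$-TSS language, $m/8$ clusters can remain.

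Our second contribution concerns the best order. Let the sample generate a union of $\ell$ $k$-TSS languages, and let its test vector have size $N$. We give an order that leaves at most $\sum_{i<\ell}\binom Ni$ clusters. It is computed from the sample alone, in polynomial time for fixed $\ell$ (Theorem~\ref{th:split}). For fixed $\ell$, this bound is optimal up to a constant factor (Theorem~\ref{th:every}). We also determine, up to a factor $O(\ell)$, how large such a sample can be if no merge is possible at all (Theorem~\ref{th:fact}).

The closest earlier work that we know concerns the Boolean cube. For product languages like the one above, clusters are subcubes, and merging is the rule $Ax\vee A\bar x=A$ of Boolean minimization \cite{Quine}. The five clusters above are the basic example of an \emph{irreducible subcube partition} \cite{FHK}. Forcade \cite{Forcade} proved that a smallest maximal matching of the $n$-cube has $(1/3+o(1))2^n$ edges. From his work, Filmus et al.\ \cite{FHK} deduced that irreducible partitions have at most $\frac{2n-1}{3n-1}2^n$ parts; see \cite{MinMax} for recent results on their maximum size. Thus the constant $2/3$ is familiar for cubes. Our upper bound covers all $k$-TSS languages, whose graphs need not have the product structure of the cube. Our lower bound also needs a different construction: on the cube all admissible merges are tied, and suitable tie-breaking reaches one cluster.

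Section~\ref{sec:def} describes test vectors and merges in terms of graphs. Section~\ref{sec:one} treats samples that generate one language, and Section~\ref{sec:many} treats unions.

\section{$k$-Testable Languages and Merging}\label{sec:def}

\subsection{Test Vectors}

Fix a finite alphabet $\Sigma$ and $k>0$. Consider the directed multigraph with vertex set $\Sigma^{k-1}\cup\{s,t\}$ and the following edges:
\begin{itemize}
\item edges $s\to u$ and $u\to t$, for each $u\in\Sigma^{k-1}$;
\item for each string of length $k$, an edge from its prefix of length $k-1$ to its suffix of length $k-1$;
\item a separate edge $s\to t$ for each string of length less than $k-1$.
\end{itemize}
Sliding a window over a string gives a bijection between $\Sigma^*$ and the walks from $s$ to $t$. We identify a string with its walk.

\begin{definition}
A \emph{$k$-test vector} is a set $Z$ of edges. Its language $\gamma_k(Z)$ consists of the strings that use only edges of $Z$, and such languages are called \emph{$k$-TSS}. For $A\subseteq\Sigma^*$, let $\alpha_k(A)$ be the set of edges used by strings in $A$. The \emph{distance} between $Z$ and $Z'$ is $|Z\bigtriangleup Z'|$.
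\end{definition}

In \cite{LHV}, a test vector is a tuple $\langle I,F,T,C\rangle$ with $C\cap\Sigma^{k-1}=I\cap F$. The sets $I$, $F$, $T$ and $C\cap\Sigma^{<k-1}$ are exactly our edges. The maps $\alpha_k$ and $\gamma_k$, the union, the cardinality and the distance agree with those of \cite{LHV}. We usually omit $k$, and write $\alpha(w)$ for $\alpha(\{w\})$. For $k=2$, the vertices other than $s$ and $t$ are the letters.

\subsection{Runs}

A \emph{sample} is a finite nonempty set of strings.

\begin{definition}
A sample $A$ \emph{generates} the language $U(A)=\bigcup_{w\in A}\gamma(\alpha(w))$. It is \emph{exact} if $U(A)=\gamma(\alpha(A))$. Test vectors $Z$ and $Z'$ are \emph{compatible} if $\gamma(Z\cup Z')=\gamma(Z)\cup\gamma(Z')$. Compatibility and distance of samples $A$ and $B$ refer to $\alpha(A)$ and $\alpha(B)$.
\end{definition}

Since $\gamma(\alpha(A))$ is the smallest $k$-TSS language containing $A$, a sample is exact iff it generates a $k$-TSS language. Two exact samples are compatible iff their union is exact. If $Z\subseteq Z'$, then $Z$ and $Z'$ are compatible. Compatibility can be tested in polynomial time \cite[Section~3.1]{LHV}.

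\begin{definition}
A \emph{run} on a sample $S$ starts with the partition of $S$ into singletons, and replaces two compatible parts by their union until no compatible pair is left. The parts are called \emph{clusters}. A run is \emph{greedy} if it always merges a compatible pair at minimum distance. It is \emph{locally greedy} if, in each merged pair, neither cluster has a strictly closer compatible cluster.
\end{definition}

Every cluster of a run is exact. The clustering procedure of \cite{LHV} performs a greedy run. Greedy runs are locally greedy. So are the merges of the nearest-neighbor chain implementation proposed in \cite{LHV}, since it merges reciprocal nearest neighbors.

\subsection{Routes}

Given $Z$, contract each of its strongly connected components to a \emph{node}, delete the edges inside components, and keep parallel edges. Call the resulting acyclic multigraph $D(Z)$. A \emph{route} of $Z$ is a path from $s$ to $t$ in $D(Z)$. For a route $p$, let $[p]\subseteq Z$ consist of the edges of $p$ and all edges inside the components that $p$ visits. Every string of $\gamma(Z)$ projects to a route.

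\begin{lemma}\label{lem:routes}
The sets $[p]$ are exactly the maximal sets among the $\alpha(w)$ with $w\in\gamma(Z)$.
\end{lemma}
\begin{proof}
If $w$ has route $p$, then $\alpha(w)\subseteq[p]$. Some walk with route $p$ attains equality, because it can traverse all edges of a component before leaving it. Finally, $[p]\subseteq[q]$ implies that all edges of $p$ lie on $q$, so $p=q$. \qed
\end{proof}

Two routes \emph{cross} at a common node if they differ both before and after it. A \emph{fork} is a node with at least two outgoing edges. Routes cross at some node iff there is a fork that they reach by different paths and leave by different edges. We say that they \emph{part again} at such a fork.

The next lemma is a form of the red--blue path criterion of \cite{LHV}. For two routes, the same condition describes adjacency in flow polytopes \cite{GS}.

\begin{lemma}\label{lem:cross}
If routes $p$ and $q$ cross, then $[p]$ and $[q]$ are incompatible. If $p$ crosses no member of a nonempty set $Q$ of routes, then $[p]$ and $\bigcup_{q\in Q}[q]$ are compatible.
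\end{lemma}
\begin{proof}
Suppose $p$ and $q$ cross at $v$. A walk whose route follows $p$ up to $v$, and $q$ afterwards, lies in $[p]\cup[q]$ but in neither of the two sets.

For the second claim, take a walk in $[p]\cup\bigcup_{q\in Q}[q]$, with route $r$. If $r=p$, it lies in $[p]$. If every edge of $r$ is on a member of $Q$, it lies in $\bigcup_{q\in Q}[q]$. Otherwise $r$ has an edge $e$ that is on $p$ and on no member of $Q$, and an edge $f$ that is not on $p$. Choose $f$ as close to $e$ as possible along $r$, and let $q\in Q$ contain $f$. The endpoint $v$ of $f$ that faces $e$ lies on both $p$ and $q$. The edges $e$ and $f$ show that $p$ and $q$ differ on both sides of $v$, a contradiction. \qed
\end{proof}

\section{Samples That Generate One Language}\label{sec:one}

In this section we bound the outcome of an arbitrary run on an exact sample. We then show that greedy runs attain the bound asymptotically.

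\subsection{An Upper Bound for Every Order}

\begin{theorem}\label{th:upper}
Every run on an exact sample of $m\ge2$ strings ends with at most $2m/3$ clusters.
\end{theorem}
\begin{proof}
Let $S$ be the sample, let $Z=\alpha(S)$, and consider the final clusters. Every edge of $D(Z)$ lies on a route. By exactness and Lemma~\ref{lem:routes}, each route $p$ has a string $w_p\in S$ with $\alpha(w_p)=[p]$. Fix one such string, and identify $p$ with it.

If there is only one route, its cluster is compatible with any other, so only one cluster remains. Assume there are at least two routes. Call a route \emph{lonely} if it forms a cluster by itself. No other string $w$ forms a cluster by itself, since $\{w\}$ would be compatible with the cluster containing the route of $w$. By Lemma~\ref{lem:cross}, any two lonely routes cross.

\paragraph{Groups.}
Call an edge leaving a fork \emph{final} if no fork can be reached through it. At every fork that has a non-final outgoing edge, declare one such edge \emph{preferred}. Given a route, list the edges by which it leaves forks. Delete the last one, which is final, and then delete preferred edges from the end of the list for as long as possible. Routes with the same remaining list form a \emph{group}.

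The common list of a group leads to a fork $x_1$. From there, preferred edges lead through a \emph{chain} of forks $x_1,\dots,x_h$, where $x_h$ has only final outgoing edges. The group consists of all routes that follow the list, follow the chain to some $x_i$, and leave by a final edge. Hence every group has at least two members. Where two members first diverge, one of them takes a final edge, so they cannot part again. Therefore a group contains at most one lonely route.

\paragraph{Claim.}
\emph{Let $\{p,p^*\}$ be a group of size two in which $p$ is lonely, and suppose that $\{p^*,q\}$ is a cluster of size two. Then $q$ belongs to no group that contains a lonely route.}

Suppose that $q$ is a route in the group of a lonely route $p'$. Then $p'\ne p$ and $p'\neq q$. Let $v$ be the last fork of $p$. It has exactly two outgoing edges, both final, and $p$ and $p^*$ agree up to $v$.

The routes $p^*$ and $q$ were merged, so they do not cross. The clusters $\{p\}$ and $\{p^*,q\}$ are incompatible, and $p$ does not cross $p^*$. By Lemma~\ref{lem:cross}, $p$ crosses $q$. If $p$ and $q$ parted again before $v$, so would $p^*$ and $q$. Thus they part again at $v$. In particular, $q$ passes through $v$ and leaves it as $p^*$ does.

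It follows that $v$ ends the chain of the group of $q$. Let $x$ be the last fork of $p'$. Then $p'$ and $q$ agree up to $x$, and from $x$ until it reaches $v$, the route $q$ takes the preferred edge at every fork. The lonely routes $p$ and $p'$ part again at some fork $z$, which is at or before $x$. There are three cases.
\begin{itemize}
\item If $z$ is before $x$, then $p^*$ and $q$ also part again at $z$, which is impossible.
\item If $z=x=v$, then $p'$ leaves $v$ by the edge that $q$ does not use, because $p'\ne q$. This is the edge of $p$, so $p$ and $p'$ do not part at $z$.
\item If $z=x\ne v$, then $p^*$ and $q$ reach $x$ by different paths. They do not cross, so they agree from $x$ onwards. Hence $x$ also lies on the chain of the group $\{p,p^*\}$. The final edge by which $p'$ leaves $x$ gives this group a third member.
\end{itemize}
Each case is contradictory, which proves the claim.

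\paragraph{Counting.}
Give a string in a cluster of size $c$ the weight $1/c$. The total weight is the number of clusters. For each group containing a lonely route $p$, we form a set of strings of average weight at most $2/3$.
\begin{itemize}
\item If the group has size $g\ge3$, take the group. Its weight is at most $1+(g-1)/2\le2g/3$.
\item If the group is $\{p,p^*\}$ and the cluster of $p^*$ has size at least three, take the group. Its weight is at most $4/3$.
\item If the group is $\{p,p^*\}$ and the cluster of $p^*$ is $\{p^*,q\}$, take $\{p,p^*,q\}$. Its weight is $2$.
\end{itemize}
These sets are disjoint, by the claim and because $q$ determines $p^*$. Every string outside them has weight at most $1/2$. So the total weight is at most $2m/3$. \qed
\end{proof}

\subsection{A Matching Lower Bound for Greedy Runs}

We start from one string for each point of a cube. Almost every point of odd weight receives a very close companion string. Once the two are merged, the cluster is compatible with only one neighboring point, and we place all these neighbors in a sparse set. That set is defined by a checksum, as in the codes of Varshamov and Tenengolts \cite{VT}.

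\begin{theorem}\label{th:lower}
Let $k=2$, $g\ge4$ and $n=g^2$. There is an exact sample $S$ over $5n+1$ letters, with $|\alpha(S)|=7n+2$ and $m=|S|\ge2^n$, on which every locally greedy run ends with at least $(2/3-2/g)\,m$ clusters.
\end{theorem}
\begin{proof}
The letters are $c_0,\dots,c_n$ and $b_{i0},b_{i1},b_{i2},b_{i3}$ for $1\le i\le n$. Let $\beta_i(0)$ be the empty string, and put
\[
\beta_i(\circ)=b_{i0},\qquad \beta_i(1)=b_{i0}b_{i1}b_{i2}b_{i3}b_{i0}.
\]
For $x\in\{0,1,\circ\}^n$, let $u_x=c_0\,\beta_1(x_1)\,c_1\cdots\beta_n(x_n)\,c_n$. Seven edges belong to \emph{position} $i$: the direct edge $c_{i-1}c_i$, a detour of two edges through $b_{i0}$, and a cycle of four edges at $b_{i0}$.

Call $x\in\{0,1\}^n$ even or odd according to its number of ones. Choose a residue $\rho$ for which
\[
R=\Bigl\{x\text{ even}\ \Big|\ \sum_i i\,x_i\equiv\rho \pmod g\Bigr\}
\]
has at most $2^{n-1}/g$ elements. An odd $x$ is \emph{guided} if changing one of its zeros to a one gives an element of $R$. Fix such a position $i(x)$, and let $v_x$ be the string obtained from $u_x$ by using $\circ$ instead of $0$ there. Define
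\[
S=\{u_x\mid x\in\{0,1\}^n\}\cup\{v_x\mid x\text{ guided}\}.
\]
Then $2^n\le m\le\frac32\,2^n$. The sets $[p]$ for the routes of $\alpha(S)$ are the sets $\alpha(u_x)$ with $x\in\{0,1\}^n$, so $S$ is exact. From now on, $x$ and $y$ range over $\{0,1\}^n$.

Call $x$ \emph{exceptional} if it lies in $R$, or is odd and not guided. In the latter case, $x$ equals one on all $g$ positions of some residue class modulo $g$. There are at most $g2^{n-g}\le2^n/g$ such points. So at most $\frac32\,2^n/g$ points are exceptional.

For every cluster $B$ we have
\begin{equation}\label{eq:own}
\alpha(u_x)\subseteq\alpha(B)\ \Rightarrow\ u_x\in B.
\end{equation}
Indeed, $B$ is exact, so $\alpha(u_x)\subseteq\alpha(w)$ for some $w\in B$. The direct edges and the cycles of $u_x$ then force $w=u_x$.

\paragraph{Step 1.}
We show by induction along the run that, for guided $x$, the first merge involving $u_x$ or $v_x$ merges these two strings. They are at distance $3$. They are compatible, since they differ only in taking the direct edge or the detour at one position.

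Suppose both are still singletons, and let $B$ be another cluster. Both strings have cycles exactly at the ones of $x$. It suffices to show that $\alpha(B)$ has a different set of cycles, for then $B$ is at distance at least $4$ from both. This is clear if $B=\{v_y\}$. Otherwise, by induction, $B$ contains some $u_y$. If $\alpha(B)$ had cycles exactly at the ones of $x$, it would contain the detours at these positions. It would also contain the direct edges at all other positions, since $u_y$ would use them. Then (\ref{eq:own}) would give $u_x\in B$, a contradiction.

\paragraph{Step 2.}
Let $A_x=\{u_x,v_x\}$ for guided $x$, and $A_x=\{u_x\}$ otherwise. By Step~1, each $A_x$ occurs as a cluster. If it is merged with a cluster $B$, then $B$ is a union of sets $A_y$.

By (\ref{eq:own}), neither of $\alpha(A_x)$ and $\alpha(B)$ contains the other. Suppose they differ at two or more positions. Then we can choose an edge of $\alpha(A_x)\setminus\alpha(B)$ and an edge of $\alpha(B)\setminus\alpha(A_x)$ at different positions. Some walk in the union uses both edges, contradicting compatibility. So the two vectors differ at just one position $i$.

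Each $u_y\in B$ therefore has $y_j=x_j$ for all $j\ne i$, as the direct edges and cycles show. Hence $B=A_y$, where $y$ is $x$ with bit $i$ flipped. By symmetry, let $x$ be the odd point. If $x$ is not guided, it is exceptional. If $x$ is guided, then $\alpha(A_x)$ has both the direct edge and the detour at position $i(x)$, while $\alpha(A_y)$ does not. Thus $i=i(x)$ and $y\in R$.

So every merge that consumes some $A_x$ consumes exactly two of these clusters, and one of the two has an exceptional index. At least $2^n(1-3/g)\ge(2/3-2/g)m$ of them survive. \qed
\end{proof}

\subsection{Binary Alphabets and Complete Samples}

The large alphabet can be traded for a logarithmic window.

\begin{corollary}
Let $g\ge4$ and $n=g^2$. For some $k=O(\log n)$, there is an exact binary sample of $m\ge2^n$ strings on which every locally greedy run ends with at least $(2/3-2/g)m$ clusters. This number is $2^{2^{\Omega(k)}}$.
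\end{corollary}
\begin{proof}
Let $\Sigma$ and $S$ be as in Theorem~\ref{th:lower}, and let $r=\lceil\log_2(9|\Sigma|)\rceil$. A \emph{block} is a binary string $110\,z_10\,z_20\cdots z_r0$, of length $b=2r+3$. In a concatenation of blocks, $11$ occurs only at the start of a block. Encode each letter $a$ by a concatenation $h(a)$ of nine blocks, using no block twice overall. Extend $h$ to strings, and put $k=9b+1$.

The encoding replaces an edge $ac$ by a path $P_{ac}$ of $9b$ edges from $h(a)$ to $h(c)$. Every vertex of this path contains a complete block, and so determines its offset modulo $9b$. A vertex or edge that contains both the last block of $h(a)$ and the first block of $h(c)$ determines $ac$. Thus the middle vertex of $P_{ac}$, and at least $7b$ of its edges, belong to no other such path.

Let $A\subseteq S$. A walk of length $9b$ in $\alpha_k(h(A))$ that starts at a codeword and avoids $t$ ends at a codeword. It passes the middle vertex of some $P_{ac}$ with $ac\in\alpha_2(A)$. That vertex overlaps both codewords in a complete block, so they are $h(a)$ and $h(c)$. It follows that
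\[
\gamma_k(\alpha_k(h(A)))=h(\gamma_2(\alpha_2(A))).
\]
Since $h$ is injective, exactness and compatibility are the same before and after encoding.

All strings in $S$ begin with $c_0$ and end with $c_n$. Hence a distance $d$ becomes a distance between $7bd$ and $9bd$. The proof of Theorem~\ref{th:lower} only compares the distance $3$ with distances of at least $4$. As $27b<28b$, it applies to $h(S)$. \qed
\end{proof}

The samples above are carefully chosen subsets of an infinite language. The next result shows that a linear loss can persist after the whole target has been seen.

\begin{proposition}\label{prop:complete}
For every odd $n\ge3$, there is a $2$-TSS language $L$ with $8n^2$ strings such that every greedy run on the sample $L$ ends with $n^2$ clusters.
\end{proposition}
\begin{proof}
Take an array whose rows and columns are both indexed by $\mathbb Z_n\times\{0,1\}$. For $a,b\in\mathbb Z_n$, define the \emph{tile}
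\[
\{(a,0),(b,1)\}\times\{(a+b,0),(a-b,1)\}.
\]
Any two of $a$, $b$, $a+b$ and $a-b$ determine $(a,b)$. So the tiles partition the array, and distinct tiles have distinct row sets and distinct column sets. Number the tiles from $1$ to $W=n^2$, and let $\omega(i,j)$ be the number of the tile containing entry $(i,j)$.

Take a start letter, an end letter, a hub letter, a letter $r_i$ for each row, and a letter $c_j$ for each column. Using fresh letters as inner vertices, add
\begin{itemize}
\item a path of length $12W-1$ from the start letter to each $r_i$, and an edge from $r_i$ to the hub;
\item an edge from the hub to each $c_j$, and a path of length $10W-1$ from $c_j$ to the end letter;
\item a path of length $\omega(i,j)$ from $r_i$ to $c_j$, for each entry.
\end{itemize}
Let $L$ consist of the paths from the start letter to the end letter. Each entry has two strings, and the strings of any rectangle $R\times C$ form an exact sample. Disjoint rectangles are at distance
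\[
12W\,|R\bigtriangleup R'|+10W\,|C\bigtriangleup C'|+\omega(R\times C)+\omega(R'\times C'),
\]
where $\omega$ is summed over entries. A greedy run has three phases.

First, the two strings of each entry are merged. Their distance is at most $W+2$, whereas clusters in different entries are at distance at least $20W-2$.

Second, the entries are merged into halves of tiles, each lying in one row. During this phase, two single entries in one row are at distance at most $22W$, and all other pairs are at distance at least $24W$. The unmerged entries of a row come in pairs with equal $\omega$, and different pairs have different values. So a closest pair is always half of a tile.

Third, the two halves of each tile are merged, at distance at most $28W$. Clusters from different tiles are at distance at least $40W$ if they have the same row set, and at least $32W$ otherwise.

Finally, distinct tiles $R\times C$ and $R'\times C'$ are incompatible. The string through the hub with a row in $R\setminus R'$ and a column in $C'\setminus C$ witnesses this. \qed
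\end{proof}

\section{Samples That Generate Unions}\label{sec:many}

In this section we determine what the best merge order can achieve. Let $S$ be a sample with
\[
U(S)=\gamma(Z_1)\cup\dots\cup\gamma(Z_\ell),
\]
and put $N=|\alpha(S)|$. The vectors $Z_j$ are unknown to the learner.

\subsection{Generalities}

Call $S$ \emph{reduced} if $\alpha(w)\not\subseteq\alpha(w')$ for all distinct $w,w'\in S$. In that case each $\alpha(w)$ is maximal among the edge sets of strings of $U(S)$. For $w\in S$, let $J(w)=\{j\mid\alpha(w)\subseteq Z_j\}$. This set is nonempty. The following lemma shows that certain recombinations of examples must occur in the sample.

\begin{lemma}\label{lem:hybrid}
Let $S$ be reduced, and let $A\subseteq S$ be a nonempty set on which $J(w)$ has a constant value $J$. Put $H=\alpha(A)$.
\begin{enumerate}
\item For each $w\in A$, we have $\alpha(w)=[p]$ for a route $p$ of $H$.
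\item If $p$ is a route of $H$ and $[p]\not\subseteq Z_j$ for all $j\notin J$, then $[p]=\alpha(w')$ for some $w'\in S$ with $J(w')=J$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $j\in J$, so that $H\subseteq Z_j$. For $w\in A$, the set $\alpha(w)$ is maximal for $\gamma(Z_j)$, and hence for $\gamma(H)$. Lemma~\ref{lem:routes} gives the first claim. It also shows that $w$ uses all edges inside every component of $Z_j$ that it visits. These components are therefore components of $H$, with the same edges. So every route $p$ of $H$ is a route of $Z_j$ with the same set $[p]$, and $[p]$ is maximal for $\gamma(Z_j)$.

Now let $p$ be as in the second claim. The set $[p]$ is the edge set of a string in $U(S)$, so $[p]\subseteq\alpha(w')$ for some $w'\in S$. Take $j\in J(w')$. Then $[p]\subseteq Z_j$, so $j\in J$, and maximality gives $[p]=\alpha(w')$. \qed
\end{proof}

A \emph{cell} is a nonempty set of the form $\{w\in S\mid Y\subseteq\alpha(w),\ X\cap\alpha(w)=\emptyset\}$, for edge sets $X$ and $Y$. An edge $e$ \emph{splits} a cell $A$ if some but not all of its members use $e$. It then divides $A$ into the cell $A_e^+$ of strings that use $e$ and the cell $A_e^-$ of those that do not.

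A cell \emph{excludes} an index $j$ if there is an edge outside $Z_j$ that all its members use. A cell excludes at most $\ell-1$ indices. It is \emph{settled} if, for every $j$, it excludes $j$ or is contained in $\gamma(Z_j)$.

\begin{lemma}\label{lem:settled}
Let $S$ be reduced.
\begin{enumerate}
\item Every settled cell is exact.
\item With at most $|A|-1$ compatibility tests, one can decide whether a cell $A$ is exact and, if so, merge its strings into one cluster.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A$ be a settled cell defined by $X$ and $Y$, and put $H=\alpha(A)$. On $A$, the set $J(w)$ is constant, and consists of the indices that $A$ does not exclude.

Let $y$ be an edge used by all members of $A$. We show that $y\in[p]$ for every route $p$ of $H$. Order $D(H)$ topologically, and recall that each of its edges lies on the route of a member of $A$. If $y$ is inside a node $v$, then no edge jumps over $v$, so every route visits $v$. If $y$ leaves a node $v$, then it is the only edge from the nodes up to $v$ to the nodes after $v$, so every route uses it.

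Thus each $[p]$ contains $Y$, avoids $X$, and has an edge outside every excluded $Z_j$. By Lemma~\ref{lem:hybrid}, it equals $\alpha(w')$ for some $w'\in S$, and this string lies in $A$. By Lemma~\ref{lem:routes}, $A$ is exact.

For the second claim, split $A$ recursively by arbitrary edges until only singletons remain. Then try to undo the splits by merges. If all merges succeed, $A$ is exact. Conversely, suppose that $A$ is exact. Apply the first claim to the sample $A$, with $\ell=1$ and $Z_1=\alpha(A)$. All its cells are settled, hence exact, so all merges succeed. \qed
\end{proof}

\subsection{A Worst-Case Optimal Order}

We divide the sample into exact cells by a decision tree with few positive answers on each branch. The search for this tree follows the method of Ehrenfeucht and Haussler \cite{EH} for decision trees of small rank.

\begin{theorem}\label{th:split}
Let $S$ generate a union of $\ell$ $k$-TSS languages, and let $N=|\alpha(S)|$. Some run on $S$ ends with at most $\sum_{i=0}^{\ell-1}\binom Ni$ clusters. Given only $S$ and $k$, such a run can be computed in time $(N+1)^{2\ell-2}$ times a polynomial in the input size. In particular, every exact sample can be merged into one cluster.
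\end{theorem}
\begin{proof}
Keep one string for each maximal set $\alpha(w)$. Merge every other string into the cluster of a kept string that uses all its edges. These merges do not change the vectors of the kept strings, so we may assume that $S$ is reduced. Define $\textsc{Split}(A,r)$, for a cell $A$, as follows.
\begin{enumerate}
\item If $A$ is exact, return $\{A\}$. Otherwise, if $r=0$, fail.
\item Try the edges $e$ that split $A$ until $\textsc{Split}(A_e^+,r-1)$ succeeds. If there is no such edge, fail.
\item Call $\textsc{Split}(A_e^-,r)$. Fail if it fails, and otherwise return the cells found by both calls.
\end{enumerate}

We show by induction on $|A|$ that the procedure succeeds whenever $A$ excludes at least $\ell-1-r$ indices. If $A$ is not exact, it is not settled. So there are an index $j$ that $A$ does not exclude and an edge $e\in\alpha(A)\setminus Z_j$. This edge splits $A$, and $A_e^+$ excludes at least $\ell-r$ indices. Hence $r\ge1$, and the call for this edge succeeds. Whichever edge is selected in Step~2, the cell $A_e^-$ still excludes all indices that $A$ excludes. So Step~3 succeeds too.

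Suppose at most $n$ edges split $A$. Then at most $n-1$ edges split $A_e^+$, and the same holds for $A_e^-$. By Pascal's rule and induction, a successful call returns at most $\sum_{i\le r}\binom ni$ cells. The total number of calls satisfies $T(n,0)=T(0,r)=1$ and
\[
T(n,r)\le1+n\,T(n-1,r-1)+T(n-1,r),
\]
so $T(n,r)\le(n+1)^{2r}$.

Call $\textsc{Split}(S,r)$ for $r=0,1,\dots$ until it succeeds, which happens for some $r\le\ell-1$. Lemma~\ref{lem:settled} implements the exactness tests and merges each returned cell into one cluster. Completing the run arbitrarily can only lower the number of clusters. \qed
\end{proof}

For fixed $\ell$, no merge order improves on this by more than a constant factor in the worst case. The construction uses the classical fact that a conjunction of $r$ disjoint clauses of width $n$ needs $n^r$ terms in disjunctive normal form.

\begin{theorem}\label{th:every}
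Let $k=2$, $\ell\ge2$ and $n\ge1$. There is a sample with $N=3n(\ell-1)+3$ that generates a union of $\ell$ $2$-TSS languages, and on which every run ends with at least $n^{\ell-1}$ clusters.
\end{theorem}
\begin{proof}
Put $M=n(\ell-1)$, and divide $\{1,\dots,M\}$ into sets $K_1,\dots,K_{\ell-1}$ of size $n$. For $x\in\{0,1\}^M$, let
\[
u_x=c_0\,b_1^{x_1}\,c_1\cdots b_M^{x_M}\,c_M.
\]
Let $Z_\ell$ be the set of all edges of these strings, so that $\gamma(Z_\ell)$ consists exactly of the $u_x$. For $j<\ell$, obtain $Z_j$ from $Z_\ell$ by deleting the letters $b_i$ with $i\in K_j$ and adding the \emph{back edge} $c_Mc_0$. Apart from its edges at $s$ and $t$, this graph is strongly connected. Hence $Z_j=\alpha(v_j)$ for some string $v_j$.

Let $S$ consist of $v_1,\dots,v_{\ell-1}$ and those $u_x$ for which $x$ has a one in every $K_j$. Each omitted $u_x$ lies in some $\gamma(Z_j)$ with $j<\ell$. Therefore $U(S)=\bigcup_{j\le\ell}\gamma(Z_j)$, and $N=3M+3$.

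There are $n^{\ell-1}$ points with exactly one $1$ in each $K_j$. Suppose a cluster $A$ contains $u_x$ and $u_y$ for two such points. Then $u_{x\wedge y}\in\gamma(\alpha(A))$. This string is not in $S$, since $x\wedge y$ vanishes on some $K_j$. Each $u_z$ generates only itself, so exactness forces $A$ to contain some $v_j$. But then $\alpha(A)$ has the back edge, and $u_xu_x\in\gamma(\alpha(A))$. This string lies in no $\gamma(Z_j)$, which contradicts exactness. \qed
\end{proof}

\subsection{Samples That Admit No Merge}

In the extreme case, every run returns its input. The size of such a sample is bounded in terms of $\ell$ alone.

\begin{theorem}\label{th:fact}
If a sample generates a union of $\ell$ $k$-TSS languages and no two of its strings are compatible, then it has fewer than $2\cdot\ell!$ strings. For $k=2$ and every $\ell\ge3$, there is such a sample with $(\ell-1)!+\ell-1$ strings.
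\end{theorem}
\begin{proof}
Such a sample $S$ is reduced. A \emph{type} is a nonempty set $J\subseteq\{1,\dots,\ell\}$ together with an ordering $j_1,\dots,j_r$ of its complement. A string $w\in S$ \emph{has} this type if $J(w)=J$ and some walk from $s$ to $t$ in $\alpha(w)$ traverses \emph{witness} edges $y_1\notin Z_{j_1},\dots,y_r\notin Z_{j_r}$ in this order. One traversal may serve several consecutive indices. Every string of $S$ has at least one type, and the number of types is
\[
\sum_{h=1}^{\ell}\frac{\ell!}{h!}<2\cdot\ell!\,.
\]

Suppose distinct strings $w$ and $w'$ share a type, and choose such a pair with $H=\alpha(w)\cup\alpha(w')$ as small as possible. By Lemma~\ref{lem:hybrid}, $\alpha(w)=[p]$ and $\alpha(w')=[p']$ for routes of $H$. By Lemma~\ref{lem:cross}, these routes cross at a node $v$. Let the two witnessing walks pass $a$ and $a'$ witnesses, respectively, before entering $v$. By symmetry, assume $a\ge a'$.

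Follow the first walk until it enters $v$, move inside $v$ to the vertex where the second walk enters, and continue along the second walk. The new walk passes the first $a$ witnesses of $w$, and then the last $r-a$ witnesses of $w'$. Let $p''$ be its route. By Lemma~\ref{lem:hybrid}, $[p'']=\alpha(w'')$ for some $w''\in S$, and $w''$ has the same type. We have $w''\ne w$, because $p$ and $p'$ differ after $v$. Also $\alpha(w)\cup\alpha(w'')\subsetneq H$, because they differ before $v$. This contradicts the choice of the pair, and the upper bound follows.

For the lower bound, put $r=\ell-1$. For $x\in\{1,\dots,r\}^r$, let
\[
u_x=c_0\,b_{1,x_1}\,c_1\cdots b_{r,x_r}\,c_r,
\]
and let $Z_\ell$ be the set of all edges of these strings. For $j\le r$, obtain $Z_j$ by deleting the letters $b_{1,j},\dots,b_{r,j}$ and adding the edge $c_rc_0$. As before, $Z_j=\alpha(v_j)$ for some string $v_j$.

Let $S$ consist of $v_1,\dots,v_r$ and the strings $u_\pi$ for all permutations $\pi$. A sequence that is not a permutation omits some value $j$, so $U(S)=\bigcup_{j\le\ell}\gamma(Z_j)$. Two permutations differ in at least two positions, so their routes cross and their strings are incompatible. The string $u_\pi u_\pi$ shows that $u_\pi$ and $v_j$ are incompatible. Any $u_\pi$ shows that $v_j$ and $v_{j'}$ are incompatible for $j\ne j'$. \qed
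\end{proof}

\section{Conclusion}

We identified two sources of loss in learning unions of $k$-testable languages by merging. The first is the closest-first order, which can leave $(2/3-o(1))m$ clusters where another order reaches one. The second is the pairwise compatibility test itself. For a union of a fixed number $\ell$ of languages, the best order leaves $\Theta(N^{\ell-1})$ clusters in the worst case, and Theorem~\ref{th:split} attains this bound in polynomial time. A learner that does better must go beyond this test, for instance by allowing a merge whose new strings are covered by other clusters. Our lower bounds do not apply to such learners.

Two gaps remain. When the sample is a whole finite language and ties are broken favorably, we only know that the asymptotic worst-case fraction of clusters lies between $1/8$ and $2/3$. The two bounds of Theorem~\ref{th:fact} also differ by a factor of order $\ell$.

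\end{document}
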